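# The Price of Self-Tuned Aggregation in Byzantine-Robust Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized learning with heterogeneous data, where each benign worker gives weight at most $\delta$ to Byzantine neighbors and the benign network has spectral gap $\gamma$. The remove-then-clip (RTC) aggregator of Yang and Ghaderi computes its clipping radius from the messages just received, so it needs no knowledge of the heterogeneity level $\zeta$. We determine what this costs. Let $\kappa=\delta/\gamma$ be below a small constant. Under uniformly bounded heterogeneity, RTC has error floor $O(\kappa^2\log^2(1/\kappa)\,\zeta^2)$ for non-convex objectives, in place of the known $O(\delta\zeta^2/\gamma^2)$. We prove a matching lower bound for every deterministic aggregator that is memoryless, anonymous, and equivariant under translation and scaling. A radius calibrated to $\zeta$ avoids the logarithm. Both bounds extend to $p$-th moment conditions on the heterogeneity, with constants independent of $p$. For unequal edge weights the upper bound needs a small repair to the removal step, and we show that without it the floor grows with the network size.

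## Introduction

In decentralized learning, workers train a common model by alternating local gradient steps with exchanges between neighbors. Byzantine workers can corrupt these exchanges. When the data are heterogeneous, a benign worker cannot tell an attack from an honest disagreement, so training stops at an *error floor* that a smaller step size does not remove.

A common defense is to clip the received models to a ball around the worker's own model. The difficulty lies in choosing the radius. A fixed radius must be calibrated to the step size and the heterogeneity. The radius of self-centered clipping (SCCLIP; He, Karimireddy, and Jaggi 2022) needs an oracle that identifies the benign neighbors. Yang and Ghaderi (2024) avoid both requirements: their RTC aggregator discards the farthest neighbors and evaluates the oracle's formula on the survivors. Their one-step bound is weaker than that of SCCLIP, which they attribute to giving up the oracle.

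This raises a question: *how much accuracy is lost by reading the radius off the current messages, and could another way of doing so lose less?* We call an aggregator *self-tuned* if it sees only the current weighted differences to the neighbors and has no built-in length scale. Our contributions are as follows.

- We bound the floor of RTC by $O(\psi^2\zeta^2)$ whenever $\delta\le\gamma/200$ and the heterogeneity is at most $\zeta$ in $p$-th mean, $2\le p\le\infty$. Here
$$\kappa=\delta/\gamma,\qquad q=\min\{p,\ln(1/\kappa)\},\qquad \psi=q\,\kappa^{1-1/q}.\tag{1}$$
The floor is $O(\kappa\zeta^2)$ for $p=2$ and $O(\kappa^2\ln^2(1/\kappa)\zeta^2)$ for $p=\infty$.
- We prove that every self-tuned aggregator has worst-case floor $\Omega(\psi^2\zeta^2)$ once $\gamma$ is below an absolute constant. RTC is therefore optimal in this class. For $p=\infty$, the class loses a factor of at least order $\ln^2(1/\kappa)$ against a calibrated radius.
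- We show by explicit attacks that the oracle radius is worse than RTC for $p=\infty$. We also show that the removal step as published has no floor independent of the network size when weights are unequal.

## Related Work

With a parameter server, Karimireddy, He, and Jaggi (2022) show that the optimal floor under mean-square heterogeneity is of order $\delta\zeta^2$. Ruan, Wang, and Liu (2026) prove tight bounds in terms of a robustness coefficient by constructing a worst-case aggregator. Karimireddy, He, and Jaggi (2021) prove a lower bound for all permutation-invariant methods. That bound is a precedent for ours, but it comes from gradient noise and is removed by momentum. Ours holds with exact gradients and with momentum.

On general graphs, He, Karimireddy, and Jaggi (2022) obtain the floor $O(\delta\zeta^2/\gamma^2)$ for $p=2$ and $\delta=O(\gamma^2)$. Yang and Ghaderi (2024) state the same bound for RTC with $p=\infty$. Gaucher, Dieuleveut, and Hendrikx (2025) give practical rules that reach consensus when $\delta=O(\gamma)$, and they show that this order is necessary. Their bound on the squared bias of repeated gossip (Corollary 3.4) is still of order $\delta/\gamma^2$ times the variance in the worst case. The condition of Wu, Chen, and Ling (2023) deteriorates with the number of workers. For $p=\infty$, Peng et al. (2026) obtain floors of order $\delta^2\zeta^2$ with a matching lower bound. Their upper bound needs one-step contraction in the maximum norm, which with doubly stochastic weights forces every closed neighborhood to contain most of the benign workers. Our upper bound needs only a spectral gap.

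We borrow several ideas. Vaidya (2012) represents a trimmed consensus step by a matrix that depends on the trajectory. Gaucher, Dieuleveut, and Hendrikx (2025) charge the aggregation error to the energy dissipated by gossip, and their trimmed sum splits the last removed weight. Our truncation argument is the one used in Marcinkiewicz interpolation. The cancellation behind a fixed radius is familiar from total-variation penalties (Peng, Li, and Ling 2021).

## Problem Formulation

### Network Model

The workers are the vertices of an undirected graph with a symmetric doubly stochastic weight matrix $W=[w_{ij}]$. Worker $i$ has neighbor set $\mathcal N_i$. The benign workers form a set $\mathcal R$ of size $R$. The other workers, forming $\mathcal B$, know the whole history and may send any vector to each neighbor. Let $\delta_i=\sum_{j\in\mathcal B}w_{ij}$. The Byzantine-free matrix $\widetilde W$ is the restriction of $W$ to $\mathcal R$, with $\delta_i$ added to the $i$-th diagonal entry.

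We write $|\cdot|$ for the Euclidean norm. For $z=(z_i)_{i\in\mathcal R}$ with mean $\bar z$, let
$$\|z\|_p=\Big(\frac1R\sum_i|z_i|^p\Big)^{1/p},\qquad \|z\|_\circ=\|z-\bar z\|_2,$$
with the maximum when $p=\infty$. For a sequence $(z^t)_{0\le t<T}$, let $\|z\|_{p,T}$ be the $p$-th mean of $\|z^t\|_p$ over $t$, and let $\|z\|_{\circ,T}$ be the root mean square of $\|z^t\|_\circ$. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Network).** *For some $\delta,\gamma\in(0,1]$, we have $\delta_i\le\delta$ for all $i\in\mathcal R$, and $\|\widetilde Wz\|_\circ\le(1-\gamma)\|z\|_\circ$ for all $z$.*

### Byzantine-Robust Decentralized Learning

The goal is to find a stationary point of $f=\frac1R\sum_{i\in\mathcal R}f_i$ on $\mathbb R^d$.

**Assumption 2 (Smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is bounded below.*

**Assumption 3 (Noise).** *Given the past, the stochastic gradients $g_i^t$ at the current models $x_i^t$ are independent and unbiased, with variance at most $\sigma^2$.*

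**Assumption 4 (Heterogeneity).** *For a given $p\in[2,\infty]$ and all $x$, $\|(\nabla f_i(x)-\nabla f(x))_{i\in\mathcal R}\|_p\le\zeta$.*

## Preliminary: Decentralized SGD and Its Error Floor

Decentralized SGD (DSGD) with step size $\eta$, momentum parameter $\alpha=4\eta L$ and aggregator $F$ performs
$$m_i^{t+1}=(1-\alpha)m_i^t+\alpha g_i^t,\qquad y_i^t=x_i^t-\eta m_i^{t+1},$$
$$x_i^{t+1}=y_i^t+F\big((w_{ij},\,y_j^t-y_i^t)_{j\in\mathcal N_i}\big).\tag{2}$$
For Byzantine $j$, $y_j^t$ stands for the message that $j$ sends to $i$. The *aggregation error* is $e^t=x^{t+1}-\widetilde Wy^t$.

**Definition 1.** *Fix $d,\delta,\gamma,p$ and $\zeta,L>0$. An instance consists of a network, objectives and noise satisfying Assumptions 1–4, offsets $a_i\in\mathbb R^d$, and initial momenta with $\|m^0-\bar m^0\|_p\le\zeta$. The run starts at $x_i^0=\eta a_i$. The floor of $F$ on the instance is*
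$$\limsup_{\eta\to0}\ \sup_{\rm attacks}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb E|\nabla f(\bar x^t)|^2,$$
*and $\mathrm{Floor}(F)$ is its supremum over instances.*

Thus the workers start within $O(\eta)$ of each other, which is the order of their disagreement during training. We call $x^0=m^0=0$ the *zero start*.

## Self-Tuned Aggregation

**Definition 2.** *An aggregator $F$ is self-tuned if it is a deterministic function of the multiset of pairs $(w_j,z_j)$, and*
$$F\big((w_j,\lambda z_j)_j\big)=\lambda F\big((w_j,z_j)_j\big)\quad\text{for all }\lambda>0.$$

The function may depend on $\delta$ and $\gamma$, and it need not be continuous. With ties broken by the values, the class contains trimmed means, medians, iterative outlier removal (Wu, Chen, and Ling 2023), the practical rules of Gaucher, Dieuleveut, and Hendrikx (2025), and RTC.

**Algorithm 1: RTC at worker $i$ (Yang and Ghaderi 2024), with optional splitting**

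Input: weights $w_{ij}$, differences $z_j=y_j-y_i$, and the bound $\delta$.

1. In order of decreasing $|z_j|$, remove neighbors while the removed weight stays at most $\delta$. Stop at the first neighbor that does not fit.
2. *(Split version only.)* Remove the part of that neighbor's weight that fills the budget $\delta$.
3. Let $r_j$ be the removed weight of $j$, and let $s_j=w_{ij}-r_j$. Set $\tau^2=\delta^{-1}\sum_js_j|z_j|^2$.
4. Return $\sum_js_j\,\mathrm{CLIP}(z_j,\tau)$, where $\mathrm{CLIP}(z,\tau)=z\min\{1,\tau/|z|\}$.

We take CLIP to be the projection onto the ball, as described in the text of Yang and Ghaderi, and we compute $\tau$ from the realized distances.

**Assumption 5 (Complete removal).** *Either all edges have the same weight, or the split version is used.*

In both cases $\delta_i\le\sum_jr_j\le\delta$. The experiments of Yang and Ghaderi use equal weights.

## Analysis of DSGD-RTC

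We give two lemmas on the aggregation error, followed by the convergence theorem. All proofs are in the Appendix. Let $\mathcal D(h)=\|h\|_\circ^2-\|\widetilde Wh\|_\circ^2$, so that $\mathcal D(h)\ge\gamma\|h\|_\circ^2$.

**Lemma 1.** *Let Assumptions 1 and 5 hold, with $\kappa\le1/200$. Along any run of RTC there are linear maps $M_t$ on $(\mathbb R^d)^{\mathcal R}$ such that $e^t=M_ty^t$ and, for every $h$,*
$$\|M_th\|_\infty\le6\delta\|h\|_\infty,\qquad\|M_th\|_2^2\le9\delta\,\mathcal D(h),\tag{3}$$
$$\|(\widetilde W+M_t)h\|_\circ^2\le\|h\|_\circ^2-\tfrac12\mathcal D(h).\tag{4}$$

These bounds hold for every $h$, not only for $h=y^t$. We may therefore decompose the trajectory and measure its parts in different norms. Recent gradients are best measured in the maximum norm, and old ones in the Euclidean norm, in which they decay.

**Lemma 2.** *Let $A_t=\widetilde W+M_t$. For any input sequence $h$, define $v^0=h^0$ and $v^t=A_{t-1}v^{t-1}+h^t$, and write $Mv=(M_tv^t)_t$. Then*
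$$\|v\|_{\circ,T}\le\frac4\gamma\|h\|_{\circ,T},\qquad\|Mv\|_{2,T}\le12\sqrt\kappa\,\|h\|_{\circ,T},\tag{5}$$
$$\|Mv\|_{2,T}\le336\,\psi\,\|h\|_{p,T}.\tag{6}$$

**Theorem 1.** *Let Assumptions 1–5 hold, with $\kappa\le1/200$ and $\eta\le\gamma/(8L)$. Put $\Delta=f(\bar x^0)-\inf f$ and $J^2=(\|x^0\|_\circ^2/\eta^2+\|m^0\|_2^2/\alpha)/T$. Under any attack, DSGD-RTC satisfies*
$$\frac1T\sum_{t<T}\mathbb E|\nabla f(\bar x^t)|^2\le C\Big(\psi^2\zeta^2+\frac\Delta{\eta T}+\Big(\kappa+\frac1R\Big)\eta L\sigma^2+\frac{\eta^2L^2}{\gamma^2}(\zeta^2+\eta L\sigma^2)+J^2\Big),$$
*and $\mathbb E\|x\|_{\circ,T}^2\le C(\eta/\gamma)^2(\zeta^2+\eta L\sigma^2+J^2)$. In particular, its floor is at most $C\psi^2\zeta^2$.*

From the zero start $J=0$. Optimizing $\eta$ and treating $L\Delta$ as a constant gives
$$O\bigg(\psi^2\zeta^2+\Big(\frac{(\kappa+1/R)\sigma^2}T\Big)^{1/2}+\Big(\frac\zeta{\gamma T}\Big)^{2/3}+\Big(\frac{\sigma^{2/3}}{\gamma^{2/3}T}\Big)^{3/4}+\frac1{\gamma T}\bigg).$$
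For $p=2$, this replaces $\delta/\gamma^2$ by $\delta/\gamma$ in both the floor and the leading noise term. For $p=\infty$ and fixed $\gamma$, the floor is $o(\delta\zeta^2)$ as $\delta\to0$. So the lower bound $\Omega(\delta\zeta^2)$ quoted by Yang and Ghaderi, which was proved for $p=2$, does not hold under their assumption $p=\infty$.

## A Lower Bound for Self-Tuned Aggregators

**Theorem 2.** *There is an absolute constant $\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$, $\kappa\le1/200$, $p\in[2,\infty]$ and $d\ge1$. Every self-tuned aggregator $F$ satisfies*
$$\mathrm{Floor}(F)\ge c\,\psi^2\zeta^2.$$
*The bound is witnessed by an instance with convex objectives, exact gradients, all edge weights equal to $\delta$, and at most one Byzantine neighbor per benign worker.*

Together, the two theorems give
$$\inf_{F\text{ self-tuned}}\mathrm{Floor}(F)=\Theta(\psi^2\zeta^2),$$
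and split RTC attains this order.

The proof shows that a small floor forces two behaviors. A worker whose neighbors all agree with it, except one, must ignore that neighbor, because it has no scale against which to limit its response. A worker with many disagreeing neighbors must respond almost linearly. We then join workers of these two kinds by edges, each of which pulls at one end only. For $p=\infty$, a spectral gap permits a thin tail of workers at distance of order $(\eta\zeta/\gamma)\ln(1/\kappa)$ from the bulk. One-sided edges of that length produce the logarithm.

**Remark 1.** *Theorem 2 uses the offsets allowed by Definition 1. It does not cover aggregators with their own memory, randomization, knowledge of the global topology, or several exchanges per step.*

## Comparison of Clipping Radii

We now take $p=\infty$ and exact gradients. The first statement is a benchmark, and its mechanism is not new. It shows that the logarithm in Theorem 2 is due to self-tuning.

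**Proposition 1.** *Let $\kappa\le1/200$ and $\tau=32\eta\zeta/\gamma$. The aggregator $\frac12\sum_jw_{ij}\mathrm{CLIP}(z_j,\tau)$ has floor at most $C\kappa^2\zeta^2$ on every instance with $p=\infty$ and $\sigma=0$.*

The next statement needs no offsets.

**Proposition 2.** *Let $p=\infty$, $\gamma\le\gamma_0$, and let $\kappa$ be below a sufficiently small absolute constant. There are instances with scalar quadratic objectives, exact gradients and the zero start on which:*

*(a) RTC with equal weights has floor at least $c\kappa^2\ln^2(1/\kappa)\zeta^2$;*

*(b) SCCLIP, which returns $\sum_jw_{ij}\mathrm{CLIP}(z_j,\tau_i)$ with the oracle radius $\tau_i^2=\delta_i^{-1}\sum_{j\in\mathcal R}w_{ij}|z_j|^2$, has floor at least $c\kappa\zeta^2$;*

*(c) unsplit RTC with unequal weights has floor at least $c\kappa^2\zeta^2\ln^2R$, for any prescribed even $R\ge4$.*

By (b), the worst-case floor of the implementable radius is smaller than that of the oracle radius it imitates. By (c), Assumption 5 cannot be dropped. In particular, for arbitrary weights, the floor in Theorem 1 of Yang and Ghaderi (2024) cannot hold with a constant independent of the network size.

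## Conclusion

We determined, up to absolute constants, the best error floor available to self-tuned aggregators under each moment condition $p\ge2$. RTC with complete removal attains it. Under uniformly bounded heterogeneity, RTC improves on the oracle radius, while no self-tuned rule matches a calibrated one. It remains open whether an aggregator with memory can remove the factor $q^2$ for every $p$ without knowing $\zeta$.

## Appendix

### Proof of Lemma 1

Fix $t$ and a benign worker $i$. With sums over its neighbors,
$$e_i=-\sum_{j\in\mathcal R}r_jz_j-\sum_{j\in\mathcal R}s_j\big(z_j-\mathrm{CLIP}(z_j,\tau)\big)+\sum_{j\in\mathcal B}s_j\mathrm{CLIP}(z_j,\tau).$$
Since $\sum_jr_j\ge\delta_i$, we have $\sum_{\mathcal B}s_j\le\sum_{\mathcal R}r_j$. Surviving weight is never farther away than removed weight. So the last sum has norm at most $\sum_{\mathcal R}r_j|z_j|$. By Markov's inequality, the surviving weight with $|z_j|>\tau$ is at most $\delta$. Hence, with $c_{ij}=2r_j+s_j\mathbf 1\{|z_j|>\tau\}$,
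$$|e_i|\le\sum_{j\in\mathcal R}c_{ij}|z_j|,\qquad c_{ij}\le2w_{ij},\qquad\sum_{j\in\mathcal R}c_{ij}\le3\delta.$$
Choose a vector $\theta_i$ with $|\theta_i|\le1$ and $e_i=\theta_i\sum_{j\in\mathcal R}c_{ij}|z_j|$. Choose unit vectors $\nu_{ij}$ with $\langle\nu_{ij},z_j\rangle=|z_j|$. Define
$$(Mh)_i=\theta_i\sum_{j\in\mathcal R}c_{ij}\langle\nu_{ij},h_j-h_i\rangle.$$
Then $My=e$, and the first bound in (3) holds.

Inserting $(\widetilde Wh)_i$ and applying Cauchy–Schwarz gives
$$|(Mh)_i|\le\Big(6\delta\sum_j\widetilde w_{ij}|h_j-(\widetilde Wh)_i|^2\Big)^{1/2}+3\delta\,|h_i-(\widetilde Wh)_i|.$$
The inner sum has mean $\|h\|_2^2-\|\widetilde Wh\|_2^2=\mathcal D(h)$ over $i$. Also $\|h-\widetilde Wh\|_2\le2\|h\|_\circ\le2\sqrt{\mathcal D(h)/\gamma}$. Therefore
$$\|Mh\|_2\le(\sqrt6+6\sqrt\kappa)\sqrt{\delta\mathcal D(h)}\le3\sqrt{\delta\mathcal D(h)}.$$
Finally, using $\delta\le\kappa$,
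$$\|(\widetilde W+M)h\|_\circ^2\le\|\widetilde Wh\|_\circ^2+2\|h\|_\circ\|Mh\|_2+\|Mh\|_2^2\le\|h\|_\circ^2-(1-6\sqrt\kappa-9\kappa)\mathcal D(h).$$
The last coefficient is at least $1/2$ for $\kappa\le1/200$. ∎

### Proof of Lemma 2

By (4), each $A_t$ contracts $\|\cdot\|_\circ$ by the factor $1-\gamma/4$. Since
$$v^t=\sum_{s\le t}A_{t-1}\cdots A_s\,h^s,\tag{7}$$
Young's convolution inequality gives the first bound in (5).

Next, $\|v^t\|_\circ^2-\|v^t-h^t\|_\circ^2\le2\|v^t\|_\circ\|h^t\|_\circ$, and $v^{t+1}-h^{t+1}=A_tv^t$. Summing (4) along $v$ therefore gives
$$\frac1T\sum_{t<T}\mathcal D(v^t)\le4\|v\|_{\circ,T}\|h\|_{\circ,T}\le\frac{16}\gamma\|h\|_{\circ,T}^2.$$
With (3), this proves the second bound in (5).

For (6), let $\ell=\lceil1/\gamma\rceil\le2/\gamma$. Define $(\mathcal K_kh)^t$ by applying $M_t$ to the terms of (7) whose age $t-s$ lies in $[k\ell,(k+1)\ell)$. Each $\mathcal K_k$ is linear, and $Mv=\sum_{k\ge0}\mathcal K_kh$. By (3),
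$$\|\mathcal K_kh\|_{\infty,T}\le6\delta\ell(1+6\delta)^{(k+1)\ell}\|h\|_{\infty,T}\le a_k\|h\|_{\infty,T},\qquad a_k=24\kappa e^{12\kappa k}.$$
The sum of the terms of age at least $k\ell$ solves the same recursion as $v$, with input $A_{t-1}\cdots A_{t-k\ell}h^{t-k\ell}$ (zero for $t<k\ell$). This input has $\|\cdot\|_{\circ,T}$ at most $e^{-k/4}\|h\|_{2,T}$. Applying (5) for $k$ and $k+1$ and subtracting,
$$\|\mathcal K_kh\|_{2,T}\le b_k\|h\|_{2,T},\qquad b_k=24\sqrt\kappa\,e^{-k/4}.$$

Note that $2\le q\le p$, and normalize $\|h\|_{q,T}=1$. Split $h$ into the entries with $|h_i^t|\le\lambda$ and the rest. The rest has $\|\cdot\|_{2,T}$ at most $\lambda^{1-q/2}$. Taking $\lambda=(b_k/a_k)^{2/q}$,
$$\|\mathcal K_kh\|_{2,T}\le a_k\lambda+b_k\lambda^{1-q/2}=2a_k^{1-2/q}b_k^{2/q}\le48\,\kappa^{1-1/q}e^{12\kappa k-k/(2q)}.$$
Since $12\kappa q\le12\kappa\ln(1/\kappa)\le1/3$, the exponent is at most $-k/(6q)$. Now $\sum_ke^{-k/(6q)}\le7q$ and $\|h\|_{q,T}\le\|h\|_{p,T}$ give (6). ∎

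### Proof of Theorem 1

We first record a standard descent estimate for momentum. It holds for any aggregator.

**Lemma 3.** *Under Assumptions 2 and 3, with $\eta L\le1/8$,*
$$\frac1T\sum_{t<T}\mathbb E|\nabla f(\bar x^t)|^2\le C\Big(\frac\Delta{\eta T}+\frac{\|m^0\|_2^2}{\alpha T}+\frac{\alpha\sigma^2}R+L^2\,\mathbb E\|x\|_{\circ,T}^2+\frac{\mathbb E\|\bar e\|_{2,T}^2}{\eta^2}\Big).$$

*Proof.* Let $(\mathcal Sz)^t=\alpha\sum_{s\le t}(1-\alpha)^{t-s}z^s$, so that $m^{t+1}=(1-\alpha)^{t+1}m^0+(\mathcal Sg)^t$. Write $g_i^t=G^t+H_i^t+E_i^t+\Xi_i^t$, where
$$G^t=\nabla f(\bar x^t),\qquad H_i^t=\nabla f_i(\bar x^t)-G^t,\qquad E_i^t=\nabla f_i(x_i^t)-\nabla f_i(\bar x^t),$$
and $\Xi$ is the noise. Then $\bar H^t=0$. By smoothness and the orthogonality of the noise terms,
$$\|\mathcal SE\|_{2,T}\le L\|x\|_{\circ,T},\qquad\mathbb E\|\mathcal S\Xi\|_{2,T}^2\le\alpha\sigma^2,\qquad\mathbb E\|\mathcal S\bar\Xi\|_{2,T}^2\le\alpha\sigma^2/R.\tag{8}$$

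We have $\bar x^{t+1}=\bar x^t-\eta U^t$ with $U^t=\bar m^{t+1}-\bar e^t/\eta$. The lag $\Gamma=\mathcal SG-G$ satisfies $\Gamma^0=-(1-\alpha)G^0$ and $\Gamma^t=(1-\alpha)(\Gamma^{t-1}+G^{t-1}-G^t)$. Here $|G^{t-1}-G^t|\le\eta L|U^{t-1}|$ and $\eta L/\alpha=1/4$. It follows that $\|U-G\|_{2,T}\le\frac14\|U\|_{2,T}+Z$, where
$$Z=\frac{|G^0|+\|m^0\|_2}{\sqrt{\alpha T}}+L\|x\|_{\circ,T}+\|\mathcal S\bar\Xi\|_{2,T}+\frac{\|\bar e\|_{2,T}}\eta.$$
Smoothness gives
$$f(\bar x^{t+1})\le f(\bar x^t)-\frac\eta2\big(|G^t|^2+(1-\eta L)|U^t|^2-|U^t-G^t|^2\big).$$
Summing yields $\|G\|_{2,T}^2\le2\Delta/(\eta T)+2Z^2$. Take expectations and use $|G^0|^2\le2L\Delta$. ∎

Now fix a run of RTC and its maps $M_t$. The sequence $y$ solves the recursion of Lemma 2 with input $x^0\mathbf 1\{t=0\}-\eta m^{t+1}$. Write this input as $-\eta\mathcal SH+h'$. Assumption 4 gives $\|\mathcal SH\|_{p,T}\le\zeta$. Since $\mathcal SG$ is the same at all workers,
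$$\|h'\|_{\circ,T}\le\eta\big(L\|x\|_{\circ,T}+\|\mathcal S\Xi\|_{2,T}+2J\big).$$
By (4), $\|x\|_{\circ,T}\le\|y\|_{\circ,T}+\eta J$. Apply (5), and use $4\eta L/\gamma\le1/2$ to absorb the term in $\|x\|_{\circ,T}$. This gives
$$\|x\|_{\circ,T}\le\frac{C\eta}\gamma\big(\zeta+\|\mathcal S\Xi\|_{2,T}+J\big).$$
By linearity, we may apply (6) to $-\eta\mathcal SH$ and (5) to $h'$:
$$\|e\|_{2,T}/\eta\le336\,\psi\zeta+12\sqrt\kappa\big(L\|x\|_{\circ,T}+\|\mathcal S\Xi\|_{2,T}+2J\big).$$
Both estimates hold for each run, so it does not matter that $M_t$ depends on the noise. Square them, take expectations using (8), and substitute into Lemma 3. ∎

### Test Networks

We use the following known fact. *There is $c_0\in(0,1/6]$ such that, for every even $n\ge4$, some simple 3-regular graph on $n$ vertices has second smallest Laplacian eigenvalue at least $c_0$.* It follows from the expansion of random cubic graphs (Bollobás 1988) and Cheeger's inequality (Hoory, Linial, and Wigderson 2006). Put
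$$\gamma_0=c_0/24,\qquad N=\lceil1/(c_0\kappa)\rceil\le2/(c_0\kappa).$$

A *class* is obtained from such a graph by replacing each vertex with $N$ workers and each edge with a complete bipartite graph. It is $3N$-regular. Its Laplacian eigenvalues are $3N$ and $N$ times those of the cubic graph, so its gap is at least $c_0N$.

We join classes by simple biregular bipartite graphs. Such a graph exists whenever the two edge counts agree and the degrees do not exceed the opposite class sizes, by assigning neighbors cyclically. Every edge has weight $\delta$, and the remaining weight is on the diagonal. We use two kinds of networks.

- A *star* with positive integer parameters $n_1,\dots,n_r$, where $\sum_l n_l\le3N$, has a class $X$ of size $4N^2$ and classes $Y_l$ of size $4Nn_l$. A worker in $X$ has $n_l$ neighbors in $Y_l$, and a worker in $Y_l$ has $N$ neighbors in $X$.
- A *chain* of depth $K\ge2$, where $2^K\le N$, has classes $V_0,\dots,V_K$ with $|V_k|=4N2^{K-k}$. A worker in $V_k$ has $N$ neighbors in $V_{k+1}$ and $2N$ in $V_{k-1}$, when these classes exist. In addition, a worker in $V_0$ has one neighbor in $V_K$, and a worker in $V_K$ has $2^K$ neighbors in $V_0$.

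All these workers are benign. Any of them may also be given one private Byzantine neighbor.

**Lemma 4.** *For $\gamma\le\gamma_0$, stars and chains satisfy Assumption 1.*

*Proof.* Each worker has at most $6N$ benign neighbors, and $6N\delta\le12\gamma/c_0\le1/2$. Thus $W$ is nonnegative, and $\widetilde W=I-\delta\mathcal L$ is positive semidefinite, where $\mathcal L$ is the unweighted benign Laplacian. Since $\delta c_0N\ge\gamma$, it suffices to show that $\mathcal L$ has gap at least $c_0N$.

By biregularity, the vectors that are constant on classes form an invariant subspace. On its orthogonal complement, the edges inside the classes give the bound. So let $v$ be constant on classes.

For a star, $v^\top\mathcal Lv=N\sum_i(v_i-v_X)^2\ge N\sum_i(v_i-\bar v)^2$.

For a chain with class values $v_k$, apply Young's inequality to
$$2^{-k/2}|v_k-v_0|\le\sum_{1\le j\le k}2^{-(k-j)/2}\,2^{-j/2}|v_j-v_{j-1}|.$$
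This gives $\sum_k|V_k|(v_k-v_0)^2\le12\sum_{k\ge1}|V_k|(v_k-v_{k-1})^2\le(6/N)\,v^\top\mathcal Lv$. The gap on this subspace is therefore at least $N/6\ge c_0N$. ∎

### Proof of Theorem 2

Let $\beta=10^{-4}c_0\psi$ and $b=\lfloor q/2\rfloor$. Then $b\ge\max\{1,q/4\}$. Since $q\psi\le\sqrt\kappa\ln^2(1/\kappa)\le3$, we have $\beta b\le1/16$.

A *configuration* consists of a test network, benign values $u_i$, and Byzantine messages. Let $O_i$ be the output of $F$ at worker $i$. Scalars below denote multiples of the first coordinate vector. By homogeneity, a worker that sees only zero differences has output zero.

**Step 1: An unbalanced configuration gives a floor.** Suppose that some configuration has $|\bar O|>\beta\|O\|_p$. Rescale it so that $\|O\|_p=\zeta/2$, and set
$$f_i(x)=\langle O_i,x\rangle+\tfrac L2(|x|-1)_+^2.$$
These functions are convex, $L$-smooth and coercive, and their heterogeneity is $\|O-\bar O\|_p\le\zeta$.

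Start from $x^0=\eta(u+O)$ and $m^0=O$, and scale the Byzantine messages by $\eta$. For small $\eta$ all models lie in the unit ball. Then $m^1=O$, $y^0=\eta u$ and $x^1=\eta u+\eta O=x^0$. The state never changes, so the floor is at least $|\bar O|^2\ge\beta^2\zeta^2/4$.

We may therefore assume that every configuration satisfies
$$|\bar O|\le\beta\|O\|_p\le\beta\|O\|_\infty.\tag{9}$$

**Step 2: The rule must respond to $N$ neighbors.** Let $P$ be the output on $3N$ differences equal to $0$ and $N$ differences equal to $1$. Define $Q$ likewise, with $-1$ in place of $1$. Put $\mu=\max\{|P|,|Q|\}$.

Suppose $\mu=0$. Use the star with the single parameter $n_1=N$, which has two classes of equal size. Let $\phi'(s)=Ls$ for $s\ge0$ and $\phi'(s)=Ls/3$ for $s<0$. Give the two classes the objectives $\phi(s)\mp\zeta s$, where $s$ is the first coordinate.

From the zero start all outputs vanish, so each class runs gradient descent with momentum on its own. By Lemma 3 for a single worker, its gradients are square summable. The two models thus converge to $\zeta/L$ and $-3\zeta/L$. At their mean, $|\nabla f|=\zeta/3$, so the floor is at least $\zeta^2/9\ge\beta^2\zeta^2/4$.

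It remains to show that (9) and $\mu>0$ are incompatible. On the same star, with values $0$ and $1$, (9) gives
$$|P+Q|\le2\beta\mu,\qquad\text{and hence}\qquad|P|\ge\mu/2.\tag{10}$$

**Step 3: A lone dissenter is ignored.** On the same star, give all benign workers the value $0$. Give each worker in $X$ a Byzantine neighbor that sends $b$. The outputs on $Y_1$ vanish, so (9) gives $|O_X|/2\le\beta|O_X|$. Hence the output on $4N$ zero differences and one difference $b$ is zero.

**Step 4: The rule is almost linear on larger groups.** Let $(n_l,z_l)_l$ be a list with real $z_l$, such that
$$\sum_ln_l\le3N,\qquad\sum_ln_l|z_l|\le3N,\qquad z_*:=\max\{1,\max_l|z_l|\}\le b.$$
Let $O_X$ be the output on $3N$ zeros together with $n_l$ copies of each $z_l$. We claim that
$$|O_X|\le6\mu,\qquad\Big|O_X-\frac{\sum_ln_lz_l}NP\Big|\le30\beta\mu z_*.\tag{11}$$

To prove this, use the star with parameters $n_l$, with value $0$ on $X$ and $z_l$ on $Y_l$. By homogeneity, the output $O_l$ on $Y_l$ is $z_lQ$ if $z_l\ge0$ and $|z_l|P$ otherwise. By (10), $|O_l|\le\mu|z_l|$ and $|O_l+z_lP|\le2\beta\mu|z_l|$. Since $|Y_l|/|X|=n_l/N$, (9) gives
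$$\Big|O_X+\sum_l\frac{n_l}NO_l\Big|\le4\beta\max\{|O_X|,\mu z_*\}.$$
As $4\beta z_*\le1/4$, this implies $|O_X|\le3\mu+(|O_X|+\mu)/4$, so $|O_X|\le6\mu$. The right side above is then at most $24\beta\mu z_*$. Replacing each $O_l$ by $-z_lP$ costs at most $6\beta\mu$, which proves (11).

**Step 5: The chain.** Let $K$ be the largest integer with $b2^K\le N$. Since $b2^{b+1}\le4^b\le1/\kappa\le N$, we have $K\ge b+1$. Take the chain of depth $K$ without Byzantine workers, and give $V_k$ the value $(k-K+b)_+$.

A worker in $V_0$ sees $4N$ zeros and one difference $b$, so its output is zero by Step 3. Workers in $V_k$ with $0<k<K-b$ see only zeros. The remaining classes are covered by (11):

| Class | List $(n_l,z_l)$ | Approximate output | Error at most |
|---|---|---|---|
| $V_{K-b}$ | $(N,1),(2N,0)$ | $P$ | $30\beta\mu$ |
| $V_k$, $K-b<k<K$ | $(N,1),(2N,-1)$ | $-P$ | $30\beta\mu$ |
| $V_K$ | $(2N,-1),(2^K,-b)$ | $-(2+b2^K/N)P$ | $30\beta\mu b$ |

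These classes contain a fraction $\varphi=(2^{b+1}-1)/(2^{K+1}-1)\le2^{b-K}$ of the workers. The mean of the approximate outputs over the whole network is
$$\frac{2^b-(2^b-2)-(2+b2^K/N)}{2^{K+1}-1}\,P=-\frac{b\,2^K}{N(2^{K+1}-1)}\,P.$$
Its norm is at least $b\mu/(4N)$. The mean error is at most $60\beta\mu\varphi$, because $b\le2^{b+1}-1$. Also $\|O\|_p\le6\mu\varphi^{1/p}$. Hence (9) implies
$$\frac b{4N}\le66\,\beta\,\varphi^{1/p}.\tag{12}$$

We claim that $\varphi^{1/p}\le3\kappa^{1/q}$. If $q=\ln(1/\kappa)$, the right side is $3/e>1$. Otherwise $q=p$. The maximality of $K$ gives $2^{-K}<2b/N\le q\kappa$, so $\varphi^{1/p}\le\sqrt2\,q^{1/q}\kappa^{1/q}\le3\kappa^{1/q}$.

With $b\ge q/4$ and $N\le2/(c_0\kappa)$, (12) now gives $\beta\ge c_0\psi/6336$. This contradicts the choice of $\beta$. So the construction of Step 1 or Step 2 applies, and $\mathrm{Floor}(F)\ge\beta^2\zeta^2/4$. ∎

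### Proof of Proposition 1

The benign contributions to the update equal $-\Lambda_ty^t$, where $\Lambda_t$ is the Laplacian with symmetric weights $\frac12w_{ij}\min\{1,\tau/|y_i^t-y_j^t|\}$. They cancel in the mean, so $|\bar e^t|\le\delta\tau/2=16\kappa\eta\zeta$. By Lemma 3, it suffices to show that $\sup_t\|x^t\|_\circ=O(\eta)$, with a constant that may depend on the instance.

Write $\rho_{ij}=|y_i-y_j|$. Then
$$\frac1R\sum_{i,j}\widetilde w_{ij}\rho_{ij}\ge\frac\gamma{R^2}\sum_{i,j}\rho_{ij}\ge\gamma\|y-\bar y\|_1.$$
For $\{0,1\}$-valued $y$, the first inequality is the spectral gap inequality. It extends to all $y$ because Euclidean distance is an integral of half-space cut metrics. Using $0\preceq\Lambda_t\preceq I$ and $\min\{\rho^2,\tau\rho\}\ge\tau\rho-\tau^2/4$, we obtain
$$\|(I-\Lambda_t)y^t\|_\circ^2\le\|y^t\|_\circ^2-8\eta\zeta\|y^t-\bar y^t\|_1+\tau^2/16.$$

Suppose that $L\|x^s-\bar x^s\|_\infty\le\zeta$ for all $s\le t+1$. Then every $m_i^{t+2}$ is within $2\zeta$ of a common vector. Up to a common translation, we therefore have $y^{t+1}=(I-\Lambda_t)y^t+\xi$ with $\|\xi\|_\infty\le2\eta\zeta+\delta\tau/2\le3\eta\zeta$. The matrix $I-\Lambda_t$ is doubly stochastic, so it does not increase $\|\cdot\|_1$. Thus
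$$\|y^{t+1}\|_\circ^2\le\|y^t\|_\circ^2-2\eta\zeta\|y^t-\bar y^t\|_1+\tau^2.$$
Since $\|y-\bar y\|_1\ge\|y\|_\circ/\sqrt R$,
$$\|y^{t+1}\|_\circ^2\le\max\Big\{\|y^t\|_\circ^2,\ \frac{R\tau^4}{4\eta^2\zeta^2}+\tau^2\Big\}.$$
Both $\|y^0\|_\circ^2$ and the second term are $O(\eta^2)$, and $\|x^{s+1}-y^s\|_\infty\le\tau$ for all $s$. For small $\eta$ the supposition therefore propagates by induction, and the required bound follows. ∎

### Proof of Proposition 2

In each part we choose $u\in\mathbb R^{\mathcal R}$, put $g=(\widetilde W-I)u$, and set $f_i(x)=g_ix+Lx^2/2$. Then $f(x)=Lx^2/2$, and the heterogeneity is $\|g\|_\infty$. Scaling $g$ and the attack scales the whole trajectory, so it suffices to treat one value of $\zeta$. Constants in $O(\cdot)$ may depend on the instance.

**Lemma 5.** *Consider a run from the zero start in which, for all $t$,*
$$\|e^t\|_\circ\le\eta\varepsilon_1+\varepsilon_2\|y^t\|_\circ,\qquad|\bar e^t|=O(\eta+\|y^t\|_\circ),$$
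*where $\varepsilon_2\le\gamma/4$. Then, for small $\eta$,*
$$\limsup_t\|y^t/\eta-u\|_\circ\le2(\varepsilon_1+\varepsilon_2\|u\|_\circ)/\gamma+O(\eta).$$
*If, in addition, $\bar e^t$ eventually has a fixed sign and magnitude at least $\eta\theta$, then $\liminf_T\frac1T\sum_{t<T}|f'(\bar x^t)|^2\ge\theta^2$.*

*Proof.* Let $v^t=y^t-\eta u$. Then $v^{t+1}=\widetilde Wv^t+e^t-\eta(m^{t+2}-g)$. Moreover,
$$\|m^{t+2}-g\|_\circ\le(1-\alpha)^{t+2}\|g\|_\circ+L\max_{s\le t+1}\|x^s\|_\circ,\qquad\|x^{s+1}\|_\circ\le\|v^s\|_\circ+O(\eta).$$
Hence
$$\|v^{t+1}\|_\circ\le\big(1-\tfrac{3\gamma}4\big)\|v^t\|_\circ+\eta\big(\varepsilon_1+\varepsilon_2\|u\|_\circ+(1-\alpha)^{t+2}\|g\|_\circ\big)+\eta L\max_{s\le t}\|v^s\|_\circ+O(\eta^2).$$
For $\eta L\le\gamma/4$, induction gives $\sup_t\|v^t\|_\circ=O(\eta)$. Substituting this bound and taking the limit superior proves the first claim.

The means satisfy $\bar m^{t+1}=(1-\alpha)\bar m^t+\alpha L\bar x^t$ and $\bar x^{t+1}=\bar x^t-\eta\bar m^{t+1}+\bar e^t$. The matrix of this system has determinant $1-\alpha$ and trace $2-\alpha-\alpha\eta L$, so it is stable and the means stay bounded. Averaging the two equations over time shows that the averages of $L\bar x^t$ and $\bar e^t/\eta$ differ by $o(1)$. Jensen's inequality proves the second claim. ∎

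**(a)** Take the chain of depth $K=\lfloor\frac12\log_2N\rfloor$, with one Byzantine neighbor per worker. For small $\kappa$ we have $K\ge3$. Let $u=k$ on $V_k$. Since $K2^K\le N$, we have $\|g\|_\infty\le3\delta N=:\zeta$.

All weights equal $\delta$, so RTC removes exactly the farthest neighbor and clips no survivor. By default, each Byzantine worker sends a message far enough away to be removed, which gives $e_i=0$.

The attack changes on $V_0$ whenever $y/\eta-u$ is within $1/4$ of a constant in the maximum norm. The farthest benign neighbor of $i\in V_0$ is then its neighbor in $V_K$, at a difference $z\ge\eta(K-1/2)$. The Byzantine worker sends the difference $z-\eta K/2$. The benign neighbor is removed, and $e_i=-\delta\eta K/2$.

Lemma 5 applies with $\varepsilon_1=\delta K/2$ and $\varepsilon_2=0$. The iterates are constant on classes, and each class holds more than a fraction $2^{-K-1}$ of the workers. So in the limit, $y/\eta-u$ is within $2^{(K+1)/2}\kappa K+O(\eta)$ of a constant. This is less than $1/4$ for small $\kappa$ and $\eta$. The attack on $V_0$ is therefore eventually permanent, and then $\bar e^t\le-\delta\eta K/4$. The floor is at least
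$$\Big(\frac K{12N}\Big)^2\zeta^2\ge c\kappa^2\ln^2(1/\kappa)\zeta^2.$$

**(b)** Take the star with $n_1=N$, with one Byzantine neighbor per worker. Let $u$ be the indicator of $Y_1$, so that $\zeta=\delta N$. If the values of the two classes are at distance $s$, every oracle radius equals $\sqrt N s$, and no benign message is clipped.

Large positive Byzantine messages give $e_i=\delta\sqrt N s$ at every worker. Lemma 5 applies with $\varepsilon_1=\varepsilon_2=0$, so eventually $s/\eta=1+O(\eta)$. The floor is at least $\delta^2N=\zeta^2/N\ge c\kappa\zeta^2$.

**(c)** Take a cubic graph on $R$ vertices with Laplacian gap at least $c_0$, and give its edges weight $\omega=\gamma/c_0$. Note that $\delta<\omega\le1/24$. Join all other benign pairs by edges of a very small weight $\varepsilon$. Give each benign worker a private Byzantine neighbor of weight $\delta$. Assumption 1 holds.

Let $u_i$ be the distance from a fixed vertex in the cubic graph. Then $\rho:=\max_iu_i\ge\max\{1,\log_2(R/3)\}$. For small $\varepsilon$, we have $\|g\|_\infty\le4\omega=:\zeta$.

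Let $s=\max_iy_i-\min_iy_i$, and let each Byzantine worker send the difference $s/3$. If $s=0$ then $e=0$. Otherwise each worker has a benign neighbor at distance at least $s/2$, which is examined before the Byzantine one. Either the removal stops before the Byzantine neighbor is reached, or part of the budget is spent and its weight $\delta$ no longer fits. In both cases it survives. So do the neighbors of weight $\omega$. A survivor of weight at least $\delta$ is never clipped, and therefore
$$|e_i-\delta s/3|\le R\varepsilon s.$$

Since $s\le2\sqrt R\|y\|_\circ$, Lemma 5 applies with $\varepsilon_1=0$ and $\varepsilon_2=2R^{3/2}\varepsilon$. For small $\varepsilon$ and $\eta$, eventually $s\ge\eta\rho/2$ and $\bar e^t\ge\delta s/4\ge\delta\eta\rho/8$. The floor is at least $(c_0\kappa\rho/32)^2\zeta^2\ge c\kappa^2\zeta^2\ln^2R$. ∎
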